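# Minimum Distance Index for Nonlinear Complex Valued BSS, a Dichotomy and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the complex valued minimum distance index can be extended towards nonlinear blind source separation. Suppose that each signal is recovered up to a group of homeomorphisms of the complex plane containing all scalings, phase-shifts and location shifts. We prove a dichotomy that requires no smoothness. Either every map in the group is widely linear, and the index extends by least squares, or every invariant statistic with a point of continuity ignores the estimated signals on test samples without ties. In the second case, given at least one noise component, no almost everywhere continuous estimator of the index has worst-case error below 1/2. This holds in the limit of large discrete constellations, and for every atomless source distribution if the group contains a nonlinear diffeomorphism. For one bounded signal whose distortion can be undone by an $L$-Lipschitz map, order $L$ test observations are necessary and sufficient to tell uniformly accurate separation from failure.

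*Keywords*: nonlinear blind source separation, performance indices, invariance, minimax lower bounds.

## 1. Introduction

In blind source separation (BSS), the sources are recovered only up to certain ambiguities, and a performance index should ignore them. The minimum distance index (MDI) of Ilmonen, Nordhausen, Oja, and Ollila (2010) does so by minimizing over the ambiguities. Lietzén, Virta, Nordhausen, and Ilmonen (2020) developed the index for complex valued signals in the presence of noise components. They closed by asking whether it could be extended to nonlinear BSS.

In nonlinear BSS, each signal is typically recovered only up to an invertible nonlinear map. For real valued signals such a map is monotone, and performance can be measured with ranks, as in Simon, Frossard, and De Vleeschouwer (2026). For complex valued signals there is a classical obstacle: the group of all diffeomorphisms of the plane can move any $n$ distinct points to any other $n$ distinct points. One may still hope for a smaller group that covers the relevant nonlinearities and leaves something to measure.

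We show that there is no such group. Once a single homeomorphism that is not widely linear is added to the scalings, phase-shifts and location shifts, every sample without ties can be moved arbitrarily close to every other (Theorem 7). We then prove lower bounds for statistics that need not be invariant (Theorem 10), and we find the order of the test sample size needed under a Lipschitz bound (Theorem 11).

The closest earlier results come from three directions. Kimeldorf and Sampson (1978) approximated independence by complete dependence, and Bücher and Dette (2024) drew related statistical consequences for Chatterjee's coefficient. These works may use arbitrary measurable maps, whereas our group is prescribed. Groups of sphere homeomorphisms were studied by Kwakkel and Tal (2013), and Lakatos and Tal (2024) proved that proper extensions of the Möbius group by diffeomorphisms are 4-transitive. Our argument gives $n$-transitivity for all $n$ (Remark 9). Finally, Cheng, Li, Lin, and Shen (2023) proved interpolation theorems for flows of affine invariant families of vector fields. In our setting the maps may be nowhere differentiable, and the main step is to produce vector fields at all.

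## 2. Nonlinear complex valued BSS model

Let $\mathbf x=\mathbf f(\mathbf z)$, where $\mathbf f$ is invertible and the latent $\mathbb C^p$-vector $\mathbf z$ has mean zero and covariance matrix $\mathbf I_p$. The components $z_1,\dots,z_d$ are signals, and the others are noise. A fitted unmixing map gives the $\mathbb C^d$-valued output $\mathbf y=\hat{\mathbf g}(\mathbf x)$. It is assessed from a *test sample* of $n$ independent copies of $(\mathbf z,\mathbf y)$.

**Definition 1.** Let $\mathcal S$ be the group of maps $w\mapsto aw+b$, where $a,b\in\mathbb C$ and $a\neq0$. An *ambiguity group* is a group $\mathcal H\supseteq\mathcal S$ of homeomorphisms of $\mathbb C$. A map is *widely linear* if it has the form $w\mapsto \alpha w+\beta\bar w+b$, and *nonlinear* otherwise. The group is *nonlinear* if it contains a nonlinear map, and *widely linear* otherwise.

We write $\mathcal F_n\subset\mathbb C^n$ for the set of $n$-tuples of distinct points. It is open, dense and connected, and $\mathcal H$ acts on it by $h(\mathbf q)=(h(q_1),\dots,h(q_n))$. The open disc with center $b$ and radius $r$ is $D(b,r)$, and $\mathrm i$ is the imaginary unit.

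## 3. Nonlinear MDI

**Definition 2.** The MDI for the ambiguity group $\mathcal H$ is given by
$$
\mathrm{MD}^2_{\mathcal H}(\mathbf y)=\frac1d\min_{\pi}\sum_{j=1}^d\ \inf_{h\in\mathcal H}\mathrm E\,|h(y_{\pi(j)})-z_j|^2,
$$
where $\pi$ runs over the permutations of $\{1,\dots,d\}$. The *sample index* replaces the expectation by the mean over the test sample.

If $\mathbf y=\mathbf G\mathbf z$ and $\mathbf G_k$ is the $k$th row of $\mathbf G$, then $\mathrm E|ay_k+b-z_j|^2=\|a\mathbf G_k-\mathbf e_j^\top\|^2+|b|^2$. Thus $\mathrm{MD}_{\mathcal S}(\mathbf G\mathbf z)$ is exactly the index of Lietzén *et al.* (2020).

For the group of all invertible widely linear maps, the infimum is the residual variance in the regression of $z_j$ on $(1,y_{\pi(j)},\bar y_{\pi(j)})$. That index is computed by least squares and a linear sum assignment.

**Remark 3.** For real valued signals, the definition works even with all homeomorphisms of $\mathbb R$. If $|z_j|\le B$, the infimum equals that over monotone functions with values in $[-B,B]$, so the sample index is computed by isotonic regression; compare Cao and Bickel (2020). These functions are mixtures of threshold functions. The standard symmetrization and contraction inequalities therefore bound the expected error of the squared sample index by $CdB^2n^{-1/2}$, with an absolute constant $C$, for every distribution of the output.

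## 4. A dichotomy for ambiguity groups

We begin with three lemmas. The first concerns a mean value equation of the type studied by Zalcman (1973). For a compactly supported complex measure $\nu$ and a vector field $X$ with values in $\mathbb C$, put
$$
\Lambda_{a,b}X=\operatorname{Re}\int\bar a\,X(b+aq)\,\nu(dq).
$$
Polynomial fields are polynomials in $w$ and $\bar w$.

**Lemma 4.** *Let $K$ be a finite union of disjoint sets $K_i$, each a closed square or a point. Let $\nu$ be supported on $K$, with $\nu(K_i)\ne0$ for some $i$. There is an integer $N$ with the following property. Suppose that $U$ is an open disc or $\mathbb C$, that $X$ is a locally bounded Borel field on $U$, and that $\Lambda_{a,b}X=0$ for almost all $(a,b)$ with $b+aK\subset U$. Then $X$ equals almost everywhere a polynomial of degree at most $N$.*

*Proof of Lemma 4.* Translating $\nu$ only reparametrizes the equations, so assume $0\notin K$. Put $c_{jl}=\int q^j\bar q^{\,l}\,\nu(dq)$. By Runge's theorem, for every $m$ the function $q^{-m}1_{K_i}(q)$ is a uniform limit on $K$ of polynomials in $q$. Hence $1_{K_i}$ is a uniform limit of linear combinations of $q^j$, $j\ge m$, and likewise of $\bar q^{\,j}$, $j\ge m$. As $\nu(K_i)\neq0$, we can choose $1\le m_0<m_1$ with $c_{0m_0}\neq0$ and $c_{m_10}\ne0$.

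Mollification preserves the equations on a slightly smaller domain, so it suffices to treat smooth $X$. Put $a=re^{\mathrm i\theta}$ and expand in $r$. For every $m$ and $\theta$,
$$
\operatorname{Re}\sum_{j+l=m}\frac{c_{jl}}{j!\,l!}\,e^{\mathrm i(j-l-1)\theta}\,\partial^j\bar\partial^{\,l}X(b)=0 .
$$
A term of nonzero frequency can be cancelled only by the term of opposite frequency. The term $(0,m)$ has no such partner, so $\bar\partial^{m_0}X=0$. The partner of $(m_1,0)$ is $(1,m_1-1)$, which vanishes because $m_1-1\ge m_0$. Thus $\partial^{m_1}X=0$, and we may take $N=m_0+m_1$. □

The flow $s_t$ of a field $\alpha w+\beta$ lies in $\mathcal S$. For $g\in\mathcal H$, we call $g^{-1}\circ s_t\circ g$ a *basic flow*. If $\mathcal H$ consists of $C^1$-diffeomorphisms, this flow has the continuous velocity field $(Dg)^{-1}(\alpha g+\beta)$, which we call a *basic field*. The real span $V$ of the basic fields is invariant under the pull-backs $X\mapsto(Df)^{-1}(X\circ f)$, $f\in\mathcal H$.

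**Lemma 5.** *Let $\mathcal H$ be an ambiguity group of $C^1$-diffeomorphisms. If its basic fields are polynomials of bounded degree, then $\mathcal H$ is widely linear.*

*Proof of Lemma 5.* The space $V$ is finite dimensional. Differentiating the pull-back along a basic flow shows that $V$ is closed under Lie brackets. The basic fields are complete, that is, their flows exist for all times. By Palais (1957), a finite dimensional Lie algebra of smooth vector fields generated by complete fields consists of complete fields. So every field in $V$ is complete.

Suppose that some field in $V$ has degree at least two. By invariance under translations and dilations, $V$ contains the partial derivatives and homogeneous parts of its elements. It therefore contains a nonzero field $\alpha w^2+\beta w\bar w+\gamma\bar w^2$, together with its rotations
$$
\alpha e^{\mathrm i\theta}w^2+\beta e^{-\mathrm i\theta}w\bar w+\gamma e^{-3\mathrm i\theta}\bar w^2 .
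$$
If $\gamma\ne0$, averaging against $\cos(3\theta+\theta_0)$ for a suitable $\theta_0$ gives $\bar w^2\in V$. This field blows up in finite time on the real axis. Hence $\gamma=0$, and the field is $A(w)w$ with $A\neq0$ real-linear.

If $A(w_0)$ were real and nonzero, the field would blow up on the line $\mathbb Rw_0$. Thus the range of $A$ is a line $c\mathbb R$ with $\operatorname{Im}c\ne0$. Put $Z(w)=cw$. By rotation, $\ell Z\in V$ for every real-linear form $\ell:\mathbb C\to\mathbb R$. The rule $[\phi Z,\psi Z]=(\phi\,Z\psi-\psi\,Z\phi)Z$ gives
$$
\begin{aligned}
\big[\,|w|^{2m}(\operatorname{Re}w)Z,\ |w|^{2m}(\operatorname{Im}w)Z\,\big]&=(\operatorname{Im}c)\,|w|^{4m+2}Z,\\
\big[\,\ell Z,\ |w|^{2k}Z\,\big]&=\ell\big((2k\operatorname{Re}c-c)w\big)\,|w|^{2k}Z .
\end{aligned}
$$
Here $2k\operatorname{Re}c-c\ne0$. So if $|w|^{2m}\ell Z\in V$ for all $\ell$, the same holds with $2m+1$ in place of $m$. This contradicts the bound on the degrees.

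Thus all fields in $V$ have degree at most one. Let $g\in\mathcal H$, translated so that $g(0)=0$. The basic field $(Dg)^{-1}g$ is $w+o(|w|)$ at the origin, and hence equals $w$. It follows that $g(rw)=rg(w)$ for $r>0$. Letting $r\to0$ gives $g(w)=Dg(0)w$. □

The next lemma derives smoothness from a single inequality. Its proof uses the compactness method of elliptic regularity theory.

**Lemma 6.** *Let $\mathcal H$ be an ambiguity group. Suppose that there are $\mathbf q\in\mathcal F_n$ and $\boldsymbol\xi\in\mathbb C^n\setminus\{\mathbf 0\}$ such that*
$$
\operatorname{Re}\sum_{i=1}^n\bar\xi_i\,(f(q_i)-q_i)\le\sum_{i=1}^n|f(q_i)-q_i|^2\qquad\text{for all }f\in\mathcal H. \tag{1}
$$
*Then $\mathcal H$ consists of $C^1$-diffeomorphisms, and its basic fields are polynomials of bounded degree.*

*Proof of Lemma 6.* Define $\Lambda_{a,b}$ with $\nu=\sum_i\bar\xi_i\delta_{q_i}$, and take $N$ from Lemma 4. Conjugating $f$ by $w\mapsto aw+b$ in Eq. (1) gives, for $u=f-\mathrm{id}$,
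$$
\Lambda_{a,b}u\le\sum_i|u(b+aq_i)|^2 . \tag{2}
$$
Applying Eq. (1) to small translations shows that $\sum_i\xi_i=0$. After relabeling and translating $\mathbf q$, assume $\xi_1\ne0$ and $q_1=0$.

*Step 1: compactness.* Let $f_k\in\mathcal H$ and $0<\epsilon_k\to0$. Suppose that $v_k=(f_k-\mathrm{id})/\epsilon_k$ satisfies $|v_k|\le1$ on $U=D(0,1)$. We claim that a subsequence converges locally uniformly on $U$ to a polynomial of degree at most $N$.

Pass to a subsequence with a weak-* limit $X\in L^\infty(U)$. Let $b$ be a Lebesgue point of $X$, let $b_k\to b$, and let $|a_0|=1$. For small $r$, average Eq. (2) at $b_k$ over $a\in D(ra_0,r)$ and divide by $r\epsilon_k$. The terms with $i\ge2$ become integrals of $v_k$ against kernels that converge in $L^1$. Therefore
$$
\limsup_k\operatorname{Re}\big(\overline{a_0\xi_1}\,v_k(b_k)\big)\le-\sum_{i\ge2}\frac1\pi\int_{D(a_0,1)}\operatorname{Re}\big(\overline{a\xi_i}\,X(b+raq_i)\big)\,da,
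$$
where $da$ is area measure. As $r\to0$, the right side tends to $\operatorname{Re}(\overline{a_0\xi_1}X(b))$, because $\sum_i\xi_i=0$. Since $a_0$ is arbitrary,
$$
v_k(b_k)\to X(b)\quad\text{whenever $b_k\to b$ and $b$ is a Lebesgue point of $X$.} \tag{3}
$$

For $b\in U$ and large $k$, Brouwer's theorem gives a fixed point of $w\mapsto b-\epsilon_kv_k(w)$ in the closure of $D(b,\epsilon_k)$. This point is $f_k^{-1}(b)$. Hence, at Lebesgue points,
$$
(f_k^{-1}(b)-b)/\epsilon_k=-v_k(f_k^{-1}(b))\to-X(b).
$$
Apply Eq. (2) to both $f_k$ and $f_k^{-1}$, divide by $\epsilon_k$ and pass to the limit. We get $\pm\Lambda_{a,b}X\le0$ whenever all $b+aq_i$ are Lebesgue points in $U$. By Lemma 4, we may take $X$ to be a polynomial of degree at most $N$. Then Eq. (3) holds at every $b\in U$, which is locally uniform convergence.

*Step 2: decay of oscillation.* Choose $\vartheta\in(0,1/2)$ so that every polynomial $X$ of degree at most $N$, with $X(0)=0$ and $|X|\le1$ on $U$, satisfies $|X|\le1/4$ on $D(0,\vartheta)$. Then there is $\eta\in(0,1)$ such that, for all $f\in\mathcal H$ and $u=f-\mathrm{id}$,
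$$
|u-u(b)|\le M\le\eta r\ \text{ on }D(b,r)\quad\Longrightarrow\quad|u-u(b)|\le M/2\ \text{ on }D(b,\vartheta r).
$$
Indeed, composition with elements of $\mathcal S$ reduces the claim to $b=0$, $r=1$ and $u(0)=0$. Counterexamples with $M\to0$ would then contradict Step 1.

Define $\gamma>0$ by $\vartheta^\gamma=1/2$. We obtain a constant $C_1$ such that
$$
|u|\le M<r\ \text{ on }D(b,r),\quad|b'-b|\le M\quad\Longrightarrow\quad|u(b')-u(b)|\le C_1M(M/r)^\gamma . \tag{4}
$$
If $2M>\eta r$, the trivial bound $2M$ suffices. Otherwise take the largest $j$ with $2M\le\eta\vartheta^jr$ and iterate $j$ times. This gives the bound $2^{1-j}M\le4M(2M/(\eta r))^\gamma$.

*Step 3: differentiability of the basic flows.* Let $f_t$ be a basic flow and $u_t=f_t-\mathrm{id}$. The group property gives
$$
u_{2t}(b)-2u_t(b)=u_t(f_t(b))-u_t(b). \tag{5}
$$
Fix $R>0$. For $k\ge0$, put $r_k=(3/4)^k$ and
$$
M_k=\sup\Big\{|u_t(b)|:\ |t|\le2^{-k}t_0,\ |b|<R+\sum_{j\ge k}r_j\Big\}.
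$$
Choose $t_0>0$ so small that $M_0<1$ and $C_1M_0^\gamma\le1/4$. As long as $M_k<r_k$, Eqs. (4) and (5) give
$$
M_{k+1}\le\tfrac12M_k\big(1+C_1(M_k/r_k)^\gamma\big).
$$
By induction, $M_k/r_k\le(5/6)^kM_0$. The product of the factors in parentheses therefore converges, and $M_k=O(2^{-k})$. Thus $u_t=O(|t|)$ uniformly on every disc.

By Step 1, rescaling and a diagonal argument, there are $t_k\downarrow0$ such that $u_{t_k}/t_k$ converges locally uniformly on $\mathbb C$ to a polynomial $X$ of degree at most $N$. In the identity $f_{mt_k}(b)-b=\sum_{j<m}u_{t_k}(f_{jt_k}(b))$, let $mt_k\to t$. This yields
$$
f_t(b)-b=\int_0^tX(f_s(b))\,ds,
$$
so $f_t$ is the flow of $X$.

Apply this to $f_t=g^{-1}(g(\cdot)+tv)$, where $g\in\mathcal H$ and $v\in\mathbb C$. It shows that $g^{-1}$ has the continuous directional derivative $X\circ g^{-1}$ in the direction $v$. Hence every element of $\mathcal H$ is $C^1$, as is its inverse, and every basic field has degree at most $N$. □

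We can now prove the main result. A function on $\mathcal F_n^d$ is *invariant* if it is unchanged when separate elements of $\mathcal H$ act on its $d$ arguments. For fixed source values, an invariant performance statistic is such a function of the outputs.

**Theorem 7.** *For an ambiguity group $\mathcal H$, the following are equivalent.*

*(i) $\mathcal H$ is nonlinear.*

*(ii) For every $n$, every orbit of $\mathcal H$ in $\mathcal F_n$ is dense.*

*(iii) For every $n$, the sample index is zero for all source values and all outputs in $\mathcal F_n^d$.*

*(iv) For every $n$, every invariant function $\mathcal F_n^d\to\mathbb R$ with a point of continuity is constant.*

*Proof of Theorem 7.* Suppose that some orbit in $\mathcal F_n$ is not dense, and let $O$ be its closure in $\mathbb C^n$. The set $O$ is invariant under $\mathcal H$. As in Bony (1969), we touch it from outside by a ball.

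Since $\mathcal F_n$ is connected, $O$ has a boundary point in $\mathcal F_n$. Take $\mathbf a\notin O$ so close to this point that a point $\mathbf q\in O$ nearest to $\mathbf a$ lies in $\mathcal F_n$. Put $\boldsymbol\xi=\mathbf a-\mathbf q$. For every $f\in\mathcal H$ we have $\|\mathbf a-f(\mathbf q)\|^2\ge\|\boldsymbol\xi\|^2$, and expanding the square gives Eq. (1). By Lemmas 6 and 5, $\mathcal H$ is widely linear. Thus (i) implies (ii).

Under (ii), the values of each output can be moved arbitrarily close to those of any signal, which gives (iii). Also, every orbit in $\mathcal F_n^d$ accumulates at a given point of continuity, which gives (iv).

Finally, let $\mathcal H$ be widely linear and $n\ge4$. The orbit of $\mathbf q$ lies in the complex span of $\mathbf 1,\mathbf q,\bar{\mathbf q}$, a proper subspace of $\mathbb C^n$. Thus (ii) and (iii) fail. The orthogonal projection onto this span is invariant, nonconstant, and continuous at non-collinear $\mathbf q$. Thus (iv) fails. □

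With one smooth nonlinear map, the conclusion becomes exact, and whole regions can be moved.

**Theorem 8.** *Let the ambiguity group $\mathcal H$ contain a nonlinear $C^1$-diffeomorphism.*

*(i) For every $n$, $\mathcal H$ is transitive on $\mathcal F_n$. Hence every invariant function on $\mathcal F_n^d$ is constant.*

*(ii) Let $K_1,\dots,K_n$ be disjoint congruent closed squares with sides parallel to the axes. For all $\mathbf v\in\mathbb C^n$ and $\epsilon>0$, some $h\in\mathcal H$ satisfies $h(K_i)\subset D(v_i,\epsilon)$ for all $i$.*

*Proof of Theorem 8.* Replace $\mathcal H$ by the group generated by $\mathcal S$ and the given diffeomorphism. Let $K=\bigcup K_i$ be as in Lemma 4. We claim that every field that is constant on each $K_i$ is a uniform limit on $K$ of fields in $V$.

Otherwise, the Hahn–Banach theorem gives a measure $\nu$ on $K$ with $\operatorname{Re}\int X\,d\nu=0$ for all $X\in V$, and with $\nu(K_i)\ne0$ for some $i$. Invariance of $V$ under $\mathcal S$ gives $\Lambda_{a,b}X=0$ for all $a,b$ and $X\in V$. By Lemmas 4 and 5, $\mathcal H$ is then widely linear, a contradiction.

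For (i), take $K_i=\{q_i\}$. The claim gives $2n$ basic fields whose values at $\mathbf q$ form a real basis of $\mathbb C^n$. Let $f^1_t,\dots,f_t^{2n}$ be their flows. The $C^1$-map
$$
(t_1,\dots,t_{2n})\mapsto f^1_{t_1}\circ\dots\circ f^{2n}_{t_{2n}}(\mathbf q)
$$
has an invertible differential at zero. So all orbits are open, and connectedness leaves only one.

For (ii), let $q_i$ be the center of $K_i$, and fix $\lambda>1$. Choose $\delta\in(0,1)$ so that the squares remain disjoint when enlarged by $2\delta$ on each side. The same is then true of the translates $K_i+(\tau-1)q_i$ for every $\tau\geq1$. Divide the motion from $\tau=1$ to $\tau=\lambda$ into $J$ steps, each moving every square by at most $\delta/2$.

For a given step, the claim provides $X\in V$ that is within $\delta/(4J)$ of the required displacement on each enlarged square. Write $X$ as a sum of basic fields, and compose their flows at time $1/m$. The result is $\mathrm{id}+X/m+o(1/m)$, uniformly on compact sets. For large $m$, its $m$th iterate performs the step with error at most $\delta/(2J)$ at all points within $\delta$ of the current squares.

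After $J$ steps and division by $\lambda$, each $K_i$ has been mapped to within $O(1/\lambda)$ of $q_i$. Compose with a fixed element of $\mathcal H$ that sends each $q_i$ into $D(v_i,\epsilon/2)$, and take $\lambda$ large. □

**Remark 9.** In the image example of Lietzén *et al.* (2020), the colors lie on a topological sphere. The dichotomy applies there too. Suppose that a group of homeomorphisms of the Riemann sphere contains the Möbius group and a map $g$ that is neither conformal nor anticonformal. We may assume that $g$ fixes $0$ and $\infty$. If $g(w)=\alpha w+\beta\bar w$, then $\alpha\beta\ne0$, and $1/g(1/w)=|w|^2/(\alpha\bar w+\beta w)$ is nonlinear. So the stabilizer of $\infty$ is always a nonlinear ambiguity group. All orbits of $n$-tuples of distinct points are therefore dense. If the group consists of $C^1$-diffeomorphisms, it is $n$-transitive for every $n$.

## 5. Lower bounds for estimating the index

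Theorem 7 leaves open whether the population index can be estimated by a statistic that is not itself invariant. Call a measurable statistic $T$ with values in $[0,1]$ *regular* if, for all fixed source values, it is continuous at Lebesgue almost every array of outputs. This covers continuous statistics, as well as statistics that use the outputs only through ranks of their coordinates, nearest neighbor graphs or rounded values.

**Theorem 10.** *Let $d<p$, let $z_1,\dots,z_p$ be independent with a common distribution $P$, and put $\kappa=\Pr(z_1=z_2)$. Let $\mathcal H$ be a nonlinear ambiguity group. Assume that $P$ has finite support or that $\mathcal H$ contains a nonlinear $C^1$-diffeomorphism. Then every regular statistic $T$ of $n$ test observations satisfies*
$$
\sup_{\mathbf y}\ \mathrm E\,|T-\mathrm{MD}_{\mathcal H}(\mathbf y)|\ \ge\ \frac{1-dn^2\kappa}{2},
$$
*where $\mathbf y$ runs over the outputs $(h_j(z_j))_{j\le d}$ and $(h_j(z_p))_{j\le d}$ with $h_1,\dots,h_d\in\mathcal H$.*

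*Proof of Theorem 10.* Outputs of the first kind have index 0. Those of the second kind are independent of the signals and have index 1.

Fix $\delta>0$. Choose disjoint sets $K_1,\dots,K_M$ with $\sum_mP(K_m)\ge1-\delta$ and $\sum_mP(K_m)^2\le\kappa+\delta$. If $P$ has finite support, use its atoms. Otherwise use finitely many equally shrunken cells of a fine square grid whose lines have $P$-measure zero.

Let $\zeta_{jm}$ be independent standard complex Gaussian variables, independent of the test sample. By Theorem 7(ii) or Theorem 8(ii), there are $h_j^{(k)}\in\mathcal H$ that map each $K_m$ into $D(\zeta_{jm},1/k)$. A measurable choice is obtained by partitioning $\mathbb C^M$ into countably many small cubes and using one map for each cube.

Consider either kind of output. With probability at least
$$
1-d\big(n\delta+n^2(\kappa+\delta)/2\big),
$$
the $n$ values of each source involved fall into $n$ different sets $K_m$. Given such source values, the outputs converge as $k\to\infty$ to an $n\times d$ array of independent standard complex Gaussians. The statistic $T$ is almost surely continuous at this limit, and the law of the limit is the same for both kinds.

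Let $t_0$ and $t_1$ be the expectations of $T$ for the two kinds, averaged over the random maps. By dominated convergence,
$$
\limsup_k|t_0-t_1|\le dn^2(\kappa+\delta)+2dn\delta .
$$
The supremum in the theorem is at least $(t_0+1-t_1)/2$. Now let $\delta\to0$. □

For atomless sources the bound is $1/2$ at every sample size, and the constant guess $T=1/2$ attains it. For a uniform constellation of $M$ symbols, $\kappa=1/M$. The proof uses only the values 0 and 1, so the bound holds for *every* $\mathcal H$-invariant index that agrees with the linear MDI at these two extremes.

We next bound the distortion. Let $d=1$, and fix $B\ge1$ and $0<\epsilon\le1/3$. Consider laws of a signal and an output $(z,y)$ with
$$
\mathrm Ez=0,\qquad\mathrm E|z|^2=1,\qquad|z|\le B,\qquad\mathrm E|y|^2\le1 .
$$
Call such a law *$L$-separated* if $|h(y)-z|\le\epsilon$ almost surely for some $L$-Lipschitz homeomorphism $h$. Call it *failed* if $y$ is independent of $z$. For the group of all homeomorphisms, the index is at most $\epsilon$ in the first case and equals 1 in the second.

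**Theorem 11.** *Let $n(L)$ be the least number of independent copies of $(z,y)$ with which some test distinguishes $L$-separated laws from failed laws, with both worst-case error probabilities at most $1/4$. There are $c,C>0$, depending only on $B$ and $\epsilon$, such that $cL\le n(L)\le CL$ for all large $L$.*

*Proof of Theorem 11.* Both bounds rest on counting coincidences, as in Paninski (2008). For the lower bound, the alternatives must be realized by invertible maps.

*Upper bound.* Divide the plane into squares of diameter $\epsilon/L$. The disc $|y|\le2$ has probability at least $3/4$ and meets $O(L^2)$ squares. By the birthday bound, a batch of $O(L)$ observations has two outputs in one square with probability at least $1/2$. In each of $J$ batches, select such a pair if one exists, using only the outputs. Declare failure if the two signal values in some selected pair differ by more than 1.

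Under an $L$-separated law, they differ by at most $3\epsilon\le1$. Under a failed law, they are independent copies $z,z'$ with $\mathrm E|z-z'|^2=2$ and $|z-z'|\le2B$. They then differ by more than 1 with probability at least $1/(4B^2)$. The error probability is at most $(1-1/(8B^2))^J$, so a constant $J$ suffices.

*Lower bound.* Let $z=e^{\mathrm i\phi}$ be uniform on the unit circle. Let $w=z+u$, where $u$ is independent of $z$ and has a smooth, rotation invariant density supported in $|u|\le\epsilon$. Writing $w=re^{\mathrm i\theta}$, the density of $(\phi,r,\theta)$ has the form $k(r,\theta-\phi)$, with $k$ smooth and zero for $|r-1|>\epsilon$. Let $k_0(r)$ be the mean of $k(r,\cdot)$. This is the density of $(\phi,r,\theta)$ when the output is an independent copy of $w$.

For a large integer $m$, tile $[1/2,3/2]\times(\mathbb R/2\pi\mathbb Z)$ by an $m\times m$ grid. For each cell $Q$, take a smooth function $0\le\chi_Q\le1$ that equals 1 on $Q$, is supported in the threefold enlargement of $Q$, and has gradient $O(m)$. Put
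$$
F(r,\theta)=\sum_QU_Q\,\chi_Q(r,\theta),
$$
where the $U_Q$ are independent and uniform on $[-\pi,\pi]$. Then $F=O(1)$, $\mathrm EF=0$, and $|\nabla F|\le\omega/2$ for a deterministic $\omega\asymp m$. At each point of the tiled strip, $F$ is uniform modulo $2\pi$.

Fix a smooth function $\sigma$ with compact support in $(0,\infty)$ and $\sigma(r)=r$ on $[1/2,3/2]$. Define $h$ in polar coordinates by
$$
r'=r+F(r,\theta)/\omega,\qquad\theta'=\theta+\omega\,\sigma(r').
$$
This is a radial diffeomorphism with bounded derivative followed by a twist, so $h$ is an $O(m)$-Lipschitz diffeomorphism. For the output $y=h^{-1}(w)$, the density of $(\phi,r,\theta)$ is
$$
p_F=k(r+F/\omega,\ \theta-\phi+\omega r+F)\,(1+\partial_rF/\omega).
$$
For large $m$, it is uniformly bounded and supported over the strip.

Replacing the first argument of $k$ by $r$ changes $p_F$ by $O(1/m)$. Now expand $k$ in a Fourier series in its second argument. For $j\ne0$,
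$$
\mathrm E\big[(1+\partial_rF/\omega)\,e^{\mathrm ij(\omega r+F)}\big]=\frac1{\mathrm ij\omega}\,\partial_r\,\mathrm E\,e^{\mathrm ij(\omega r+F)}=0,
$$
while the expectation is 1 for $j=0$. Hence $\bar p:=\mathrm Ep_F=k_0+O(1/m)$.

Consider the mixture density $\mathrm E\,p_F^{\otimes n}$ of the sample. It equals $\bar p^{\otimes n}$ wherever no two outputs lie in the support of the same $\chi_Q$. The exceptional set has $\bar p^{\otimes n}$-probability $O(n^2/m^2)$. The total variation distance between the mixture and $k_0^{\otimes n}$ is thus $O(n^2/m^2+n/m)$. If $n/m$ is small enough, this is below $1/2$, and the two error probabilities of any test sum to more than $1/2$.

Finally, multiply the outputs by $2/3$, so that $|y|\le1$, and take $m$ to be a sufficiently small multiple of $L$. Every $p_F$ then gives an $L$-separated law, and $k_0$ gives a failed law. □

For real valued signals, Remark 3 solves the same testing problem with a number of observations that does not depend on $L$.

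## 6. Final remarks

The question of Lietzén *et al.* (2020) has different answers for real and complex valued signals. Bounded real valued signals admit an index that ignores every continuous invertible distortion and can be evaluated uniformly well from a test sample. For complex valued signals, the widely linear maps form the largest ambiguity group that admits a nonconstant invariant statistic with a point of continuity.

The results have two limits. They require the group to contain the location shifts, so groups with a common fixed point, such as groups of radial distortions, are not covered. They also concern statistics computed from the values of the sources and outputs. Indices that use derivatives of the mixing and unmixing maps, such as the nonlinear Amari distance of Gresele, von Kügelgen, Stimper, Schölkopf, and Besserve (2021), are not excluded. We do not know whether Theorem 8 holds for every nonlinear ambiguity group.
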